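# Sample-Optimal Reinforcement Learning with Dominating Sets of Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback graph lets a reinforcement learning agent observe transitions of state-action pairs that it did not play. When a few pairs dominate the graph, visiting them gives samples from the whole MDP, but the agent must first learn to reach them. Dann et al. (2020) gave upper and lower bounds on the resulting sample complexity. Their bounds differ in the horizon, in the graph parameter, and by a factor as large as the number of states. We close all three gaps. For $\varepsilon\le1$, the minimax number of episodes needed to find an $\varepsilon$-optimal policy is

$$\tilde\Theta\left(\min\left\{\frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\alpha H^2}{p_0},\ \frac{\alpha H^2}{\varepsilon^2}\right\}\right).$$

Here $H$ is the horizon, $\alpha$ is the independence number, and $\gamma$ is the size of a dominating set whose pairs can each be visited $p_0\le 1$ times per episode in expectation. Our algorithm runs in polynomial time, and its sample complexity depends only logarithmically on the numbers of states and actions.

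## 1 Introduction

We study how many episodes are needed to learn a near-optimal policy in a Markov decision process (MDP) with side observations. Each episode has $H$ steps. At each step the learner plays a state-action pair, and it observes a reward and a next state for every out-neighbor of that pair in a directed *feedback graph*. Dann et al. (2020) introduced this model to describe data augmentation, auxiliary sensors and multi-task learning.

In a bandit problem, a dominating set of size $\gamma$ is easy to use: playing its members in turn finds an $\varepsilon$-optimal action in $\tilde O(\gamma/\varepsilon^2)$ rounds. In an MDP, the dominating pairs must be reached through unknown dynamics. Suppose that each of them is visited at least $p_0$ times per episode, in expectation, by some policy. Dann et al. (2020, Table 1) proved the two upper bounds

$$\tilde O\left(\frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\gamma\hat SH^2}{p_0\varepsilon}+\frac{\mathrm{mas}\cdot\hat SH^2}{p_0}\right)\quad\text{and}\quad\tilde O\left(\frac{\mathrm{mas}\cdot H^2}{\varepsilon^2}+\frac{\mathrm{mas}\cdot\hat SH^2}{\varepsilon}\right),$$

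and the lower bound

$$\tilde\Omega\left(\min\left\{\frac{\gamma H^2}{p_0\varepsilon^2}+\frac{\alpha}{p_0},\ \frac{\alpha H^2}{\varepsilon^2}\right\}\right).$$

Here $\mathrm{mas}$ is the size of the largest induced acyclic subgraph, and $\hat S$ bounds the number of successors of a pair. Both can be of the order of the number of states even when $\alpha=1$. To our knowledge, the true cost of using a dominating set has remained open, including whether it must be polynomial in the size of the MDP.

**Contributions.** We determine this cost up to logarithmic factors, which requires improving both sides.

- Our upper bound (Theorem 3.1) replaces $\mathrm{mas}\cdot\hat S$ by $\alpha$ in the cost of reaching the dominating set. It also removes every other occurrence of $\hat S$ and $\mathrm{mas}$.
- Our lower bound (Theorem 3.2) raises the $\gamma$ term by a factor $H$ and the $\alpha/p_0$ term by a factor $H^2$.

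The main step is a reward-free procedure that covers every policy, up to probability $\zeta$, in $\tilde O(\alpha H/\zeta)$ episodes. Its actor and its critic both learn under a logarithmic loss. As a result the actor needs only $\tilde O(H)$ iterations, however small $\zeta$ is. The critic replays recorded episodes on an artificial clock. This lets one sample serve all $H$ steps without a union bound over value functions, even when simultaneous observations are dependent.

**Related works.** Feedback graphs were introduced by Mannor and Shamir (2011). The roles of the independence and domination numbers in bandits were established by Alon et al. (2015, 2017) and refined by Kocák and Carpentier (2023). For regret under adversarial contexts, Wen et al. (2024) showed that $\mathrm{mas}$ can be necessary. One of our hard instances borrows their arrangement of independent sets joined by one-way edges. The plan of first learning to reach the dominating set and then sampling from it is due to Dann et al. (2020).

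Our covers are related to reward-free and reward-agnostic exploration (Jin et al., 2020; Li et al., 2024) and to the coverage objective of Amortila et al. (2024). Without side observations, Zhang et al. (2024) removed burn-in costs through a union bound over visit counts. The cost of that union bound grows with the number of pairs. We instead fix each regression target before its sample is revealed, as in the analysis of Q-learning (Jin et al., 2018).

Several components are classical. The actor's update is the EM update of Dayan and Hinton (1997). The critic uses log-barrier mirror descent (Foster et al., 2016), and log loss is a known route to multiplicative guarantees (Foster and Krishnamurthy, 2021). The planner adapts variance-reduced value iteration (Sidford et al., 2018) and the total-variance argument of Azar et al. (2013).

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$, and use $\operatorname{avg}$ and $\operatorname{gm}$ for arithmetic and geometric means. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including the number of pairs.

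The MDP has a finite set $\mathcal X$ of $X$ state-action pairs, horizon $H$, initial distribution $\nu$, transition kernel $P$, and rewards in $[0,1]$ with means $r$. None of $\nu,P,r$ is known. We write $Pf(x)=\mathbb E_{s'\sim P(\cdot|x)}f(s')$ and $\nu f=\mathbb E_{s\sim\nu}f(s)$.

Policies are Markov and may depend on the step. A *mixture* draws a policy at the start of an episode and follows it throughout. The pair played at step $h$ is $x_h=(s_h,a_h)$. The value of $\pi$ is $v(\pi)=\mathbb E_\pi\sum_hr(x_h)$, the optimal value is $v^\star$, and $\pi$ is $\varepsilon$-optimal if $v(\pi)\ge v^\star-\varepsilon$.

The feedback graph is a fixed directed graph on $\mathcal X$ with all self-loops.

**Assumption 2.1 (Feedback).** Playing $y$ reveals a sample (a reward and a next state) of every $x$ with $y\to x$. Given the past, these samples have a joint law that depends only on $y$ and has the correct marginals. The sample of $y$ is the actual transition.

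Samples revealed at the same step may thus be arbitrarily dependent.

**Graph quantities.** The independence number $\alpha$ is the largest size of a set with no edge between distinct members. The learner is given a *dominating set* $\mathcal D$ of size $\gamma$, meaning that every pair has an in-neighbor in $\mathcal D$. We let $p_0>0$ satisfy

$$\max_\pi\ \mathbb E_\pi\sum_{h=1}^H\mathbf 1\{x_h=d\}\ge p_0\qquad\text{for all }d\in\mathcal D.$$

The independence number enters only through the following standard Turán-type fact.

**Lemma 2.2.** Let $q$ be nonnegative weights on $B\subseteq\mathcal X$ such that $\sum_{y\in B:\,y\to x}q(y)\le\theta$ for all $x\in B$. Then $\sum_{x\in B}q(x)\le2\alpha\theta$.

*Proof.* In any induced subgraph of positive weight, the $q$-weighted averages of out-neighborhood weight and in-neighborhood weight are equal. So some vertex has both weights at most $\theta$. Select it, delete it with all its neighbors, and repeat. Each deletion removes weight at most $2\theta$, and the selected vertices form an independent set. ∎

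**Covers.** For $u:\mathcal X\to(0,1]$, define the *escape probability*

$$\operatorname{esc}(\pi,u)=\mathbb E_\pi\sum_{h=1}^Hu(x_h)\prod_{j<h}(1-u(x_j))\ \le\ \mathbb E_\pi\min\Big\{1,\sum_hu(x_h)\Big\}.\tag{1}$$

This is the probability that an episode is killed, if each visit to $x$ kills it with probability $u(x)$. Let $c(x)\le H$ be the number of steps of an episode that observe $x$.

**Definition 2.3.** A mixture $\mu$ and a function $u$ form a *$(C,\zeta)$-cover* if

1. $\operatorname{esc}(\pi,u)\le\zeta$ for every policy $\pi$, and
2. $\mathbb E_\mu\min\{1,u(x)c(x)\}\ge1/C$ for every $x$ with $u(x)<1$.

Informally, $C$ episodes of $\mu$ supply about $1/u(x)$ samples of $x$.

**Standard facts.** For nonnegative numbers, $\operatorname{gm}\le\operatorname{avg}$, and Hölder's inequality gives

$$\operatorname{gm}_i\Big(\sum_j\lambda_jb_{ij}\Big)\ge\sum_j\lambda_j\operatorname{gm}_ib_{ij}.\tag{2}$$

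Let $\hat w$ be the average of at least $3L/\theta$ i.i.d. variables in $[0,1]$ with mean $w$. By Chernoff's bounds, with probability at least $1-e^{-L}$,

$$w\le\theta\ \Rightarrow\ \hat w<2\theta,\qquad\qquad w\ge4\theta\ \Rightarrow\ \hat w\ge2\theta.\tag{3}$$

## 3 Algorithms and Sample Complexity Guarantees

Our algorithm is built from three procedures. The first finds how well a policy observes each pair, and estimates the probability of escaping from each pair. It has integer parameters $N\ge2$ and $L$, and it uses $J=\lceil\log_2(HN)\rceil$ and $M=2^J$.

> **Algorithm 1: Evaluate$(\pi)$**
>
> **1. Levels.** Set $\mathcal X_M=\mathcal X$. For $m=M,M/2,\dots,2$:
>
> - Call a step *$m$-marked* if it is among the first $m$ steps of its episode that play a pair in $\mathcal X_m$. Let $c_m(x)$ count the $m$-marked steps of an episode that observe $x$.
> - Run $\pi$ for $3NL$ new episodes. Let $\mathcal X_{m/2}$ consist of those $x\in\mathcal X_m$ for which the average of $c_m(x)/m$ is below $2/N$.
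>
> The *level* $m(x)$ is the least $m\in\{1,2,4,\dots,M\}$ with $x\in\mathcal X_m$. Set $u(x)=1/m(x)$.
>
> **2. Schedule.** Record $(J+2)NL$ new episodes of $\pi$. Give each an independent uniform offset in $\{1-JM,\dots,2M\}$. The *duration* of a step is the sum of $M/m$ over all $m$ for which it is $m$-marked. Its *release time* is the offset plus the total duration of its episode up to and including that step.
>
> **3. Critic.** Construct tables $Q_{t,h}$ for $t\in[M]$ and $h\in[H]$, in increasing order of $t$. Write $V_{t,h}(s)=\sum_a\pi_h(a|s)Q_{t,h}(s,a)$ and $V_{t,H+1}=0$.
>
> Fix $(h,x)$ and let $m=m(x)$. If $m=1$, set $Q_{t,h}(x)=1$ for all $t$. Otherwise let $I_i$ be the block of integers in $((i-1)M/m,\ iM/m]$, and set $Q_{t,h}(x)=z_i$ for $t\in I_i$. Here $z_1=z_2=1$, and for $i\in[m]$,
> $$y_i=u(x)+(1-u(x))\operatorname{avg}_{t\in I_i}V_{t,h+1}(s_i'),\qquad z_{i+2}=\frac{z_i}{1-(y_i-z_i)/3}.$$
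> The state $s'_i$ comes from the first sample of $x$ released in $I_{i+1}$, with ties broken by episode index. If there is none, declare failure.
>
> **4. Return** $u$ and $\bar Q_h(x)=\operatorname{gm}_{t\in[M]}Q_{t,h}(x)$.

The critic's update is a step of log-barrier mirror descent on the Poisson log loss $z-y\log z$. We write $\bar V_h(s)=\sum_a\pi_h(a|s)\bar Q_h(s,a)$ and $\bar V_{H+1}=0$.

The second procedure repeatedly moves the policy toward the pairs that it observes poorly.

> **Algorithm 2: Cover$(\zeta)$**, with failure probability $\delta$
>
> Let $N\ge 2$ be the least power of two with $6000J^3\alpha/N\le\zeta$. Set $L=\lceil2\log(6HXM/\delta)\rceil$ and $K=2HL$. Let $\pi^1$ be uniform.
>
> For $k=1,\dots,K$, compute $(u^k,\bar Q^k)=\text{Evaluate}(\pi^k)$ and set
> $$\pi^{k+1}_h(a|s)=\pi^k_h(a|s)\,\bar Q_h^k(s,a)\big/\bar V^k_h(s).$$
>
> Return the uniform mixture $\mu$ of $\pi^1,\dots,\pi^K$, and the function $u$ for which $u(x)$ is the $\lceil K/J\rceil$-th smallest of $u^1(x),\dots,u^K(x)$.

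The third procedure plans from a $(C,\zeta)$-cover $(\mu,u)$. It works in the *killed MDP*. There, rewards are divided by $H$, and with probability $u(x)$ the pair $x$ instead gives reward zero and moves to a terminal state of value zero. A coin flip turns a real sample into a sample of the killed MDP. No real sample is needed when $u(x)=1$.

To collect a *group of size $b$*, run $\mu$ for $\lceil8Cb\rceil$ new episodes and keep the first $\lceil b/u(x)\rceil$ samples of each $x$ with $u(x)<1$. Declare failure if there are too few.

> **Algorithm 3: Plan$(\mu,u,C,\kappa)$**, with $\kappa\le1/48$ and $L'$ a large constant times $\log(XH/(\kappa\delta))$
>
> Start from $Q=0$. For any table $Q$, write $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$. Repeat $\lceil\log_2(1/\kappa)\rceil$ times:
>
> 1. Collect a group of size $2L'/\kappa$. Let $\hat{\mathbb E}_x$ average over its samples $(R,s')$ of $x$.
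> 2. For $h=H,\dots,1$, collect a new group of size $96L'$, with averages $\tilde{\mathbb E}_x$, and set
> $$Q'_h(x)=\hat{\mathbb E}_x[R+V_{h+1}(s')]+\tilde{\mathbb E}_x[V'_{h+1}(s')-V_{h+1}(s')],$$
> clipped to $[0,(H-h+1)/H]$.
> 3. Replace $Q$ by $Q'$.
>
> Return the greedy policy for $Q$.

The main algorithm takes whichever of the following two routes has the smaller bound in Theorem 3.1.

- **Direct route.** Run Cover$(\varepsilon/(50H))$, and then Plan with $\kappa=\varepsilon/(120H)$.
- **Domination route.** Run Cover$(p_0/(100H))$. For each $d\in\mathcal D$, run Plan with $\kappa=1/240$ and reward $\mathbf 1\{x=d\}$, sharing the groups across all $d$. Let $\mu$ be the uniform mixture of the resulting policies $\pi_d$. Finally, run Plan on the true rewards with this $\mu$ and
$$u\equiv\frac{\varepsilon}{50H^2},\qquad C=\frac{100\gamma H^2}{p_0\varepsilon},\qquad\kappa=\frac{\varepsilon}{120H}.$$

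**Theorem 3.1.** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Under Assumption 2.1, the algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. The number of episodes it uses is

$$\tilde O\left(\min\left\{\frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\alpha H^2}{p_0},\ \frac{\alpha H^2}{\varepsilon^2}\right\}\right).$$

The running time is polynomial in $X,H,1/\varepsilon,1/p_0$ and $\log(1/\delta)$. The edges of the graph need not be known in advance. Appendix A.2 removes the need to know $\alpha$ and $p_0$.

The next theorem shows that each term is necessary, even for a learner that knows the graph.

**Theorem 3.2.** There is a universal constant $c>0$ with the following property. Let $H\ge50$, $\alpha\ge17$ and $\gamma\ge1$ be integers, and let $p_0,\varepsilon\in(0,1]$. Consider any learner that uses at most

$$c\cdot\min\left\{\frac{\gamma H^3}{p_0\varepsilon^2}+\frac{\alpha H^2}{p_0},\ \frac{\alpha H^2}{\varepsilon^2}\right\}$$

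episodes. There is an instance on which it returns an $\varepsilon$-optimal policy with probability less than $1/2$. The instance has $O(\alpha H)$ pairs, independence number at most $\alpha$, and a dominating set of size at most $\gamma$ with parameter $p_0$.

## 4 Analysis

This section explains 1) why one policy can be evaluated with no polynomial cost in $H$ or $X$; 2) why $\tilde O(H)$ evaluations cover all policies; and 3) why the resulting bound cannot be improved.

### 4.1 Analysis for Policy Evaluation

Fix $\pi$ and let $w_m(x)=\mathbb E_\pi c_m(x)/m$. Call the levels *correct* if, for every $m\ge2$,

$$x\in\mathcal X_{m/2}\ \Rightarrow\ w_m(x)\le4/N,\qquad\qquad m(x)=m\ \Rightarrow\ w_m(x)\ge1/N.$$

Each level uses new episodes. So by (3), the levels are correct with probability at least $1-JXe^{-L}$. We first show that a policy covers its own trajectories.

**Lemma 4.1.** If the levels are correct, then $\operatorname{esc}(\pi,u)\le34J^2\alpha/N$.

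*Proof.* Let $n_m$ be the number of steps of an episode that play a pair in $\mathcal X_m$, and let $a_m=\mathbb E_\pi\min\{1,n_m/m\}$. Then $a_M\le H/M\le1/N$.

Fix $m\ge2$, and let $q(y)$ be the expected number of $m$-marked steps that play $y$. Every $x\in\mathcal X_{m/2}$ satisfies $\sum_{y\to x}q(y)=mw_m(x)\le4m/N$. Lemma 2.2 therefore gives $q(\mathcal X_{m/2})\le8\alpha m/N$.

The event $n_m\ge m$ has probability at most $a_m$. Outside it, every visit to $\mathcal X_{m/2}$ is $m$-marked. Hence

$$a_{m/2}\le a_m+\frac{q(\mathcal X_{m/2})}{m/2}\le a_m+\frac{16\alpha}N.$$

So each of the $J+1$ numbers $a_m$ is at most $17J\alpha/N$. Since $\sum_hu(x_h)\le\sum_mn_m/m$, inequality (1) gives $\operatorname{esc}(\pi,u)\le\sum_ma_m\le34J^2\alpha/N$. ∎

The observations of a pair may come in a few long bursts. The schedule spreads them evenly over the clock.

**Lemma 4.2.** Given correct levels, the critic declares failure with probability at most $XMe^{-L}$.

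*Proof.* Since $M\ge H$, every step is $M$-marked and has duration at least one. Each $m$ contributes at most $M$ to the duration of an episode, so the total is at most $JM$. Consequently, given the trajectory, any given step is released at any given time in $[2M]$ with probability exactly $1/((J+2)M)$.

Fix $x$ of level $m\ge2$ and one of its blocks $I_2,\dots,I_{m+1}$, all of which lie in $[2M]$. Two $m$-marked steps of one episode are released at least $M/m$ apart, so at most one falls in the block. The probability that an episode releases, within the block, an $m$-marked step observing $x$ is therefore

$$\mathbb E_\pi c_m(x)\cdot\frac{M/m}{(J+2)M}=\frac{w_m(x)}{J+2}\ge\frac1{(J+2)N}.$$

All $(J+2)NL$ episodes miss the block with probability at most $e^{-L}$. There are at most $XM$ choices of pair and block. ∎

For the analysis, we replace a missing sample by an independent draw from $P(\cdot|x)$ at the end of its block. This idealized run agrees with the real one unless failure is declared.

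The schedule also keeps samples fresh. Let $\mathcal F_t$ be generated by the levels, the offsets, all feedback and replacement draws released by time $t$, and each episode's played pairs up to and including its first unreleased step. The release time of a step depends only on the offset and on the pairs played up to that step. The episodes are independent, so they can be generated in order of release without changing their joint law.

It follows that $\mathcal F_t$ determines which steps are released at time $t+1$ and which pairs they observe. Their feedback still has the law in Assumption 2.1. By induction, $Q_{t,h}$ is $\mathcal F_{t-1}$-measurable. For every pair $x$ of level $m\ge2$ we conclude:

$$\text{given }\mathcal F_{iM/m},\text{ the tables }(Q_{t,h})_{t\in I_i,\,h\in[H]}\text{ are fixed and }s_i'\sim P(\cdot|x).\tag{4}$$

Next we record two deterministic properties of the critic's update. Let $g(z)=z+z^2$.

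**Lemma 4.3.** Let $y_1,\dots,y_n\in[1/m,1]$, $z_1=1$, and $z_{i+1}=z_i/(1-(y_i-z_i)/3)$. Then all $z_i$ lie in $[1/m,1]$, and

$$\sum_{i=1}^n\frac{y_i}{z_i}\le n,\qquad\qquad\sum_{i=1}^n\big(g(z_i)-g(y_i)\big)\le6+3\log m.$$

*Proof.* Consider one update from $z\in[1/m,1]$ to $z'$, and let $\Delta=y-z$. We have $z'-z=z'\Delta/3$ and $0<z'\le3/2$. So $z'$ lies between $z$ and $y$, which proves the claim about the range.

The update can be rewritten as $y/z=1+3(1/z-1/z')$. Summing gives $\sum_iy_i/z_i=n+3(1-1/z_{n+1})\le n$.

For the last claim, use $-\log(1-b)\le b+b^2$ for $|b|\le1/3$, together with $z'\le1$:

$$3\log\frac{z'}z\le\Delta+\frac{\Delta^2}3,\qquad6(z'-z)=2z\Delta+\frac23z'\Delta^2\le2z\Delta+\frac23\Delta^2.$$

With $\Psi(z)=3\log z+6z$, these add up to

$$\Psi(z')-\Psi(z)\le(1+2z)\Delta+\Delta^2=g(y)-g(z).$$

Sum over $i$ and use $\Psi(1)-\Psi(z_{n+1})\le6+3\log m$. ∎

The first inequality makes the critic optimistic in a multiplicative sense. The second shows that this optimism is cheap.

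**Lemma 4.4.** Conditionally on the levels, the idealized run satisfies, for all $(h,x)$,

$$\mathbb E\left[\frac{u(x)+(1-u(x))P\bar V_{h+1}(x)}{\bar Q_h(x)}\right]\le1,\qquad\qquad\mathbb E[\nu\bar V_1]\le19J\operatorname{esc}(\pi,u).$$

*Proof.* By (2), $\bar V_h\le\operatorname{gm}_tV_{t,h}\le\operatorname{avg}_tV_{t,h}$. Fix $(h,x)$, and abbreviate $m=m(x)$ and $u=u(x)$.

If $m=1$, the ratio in the first claim equals one. Otherwise, by (4), the conditional mean of $y_i$ is

$$\bar y_i=u+(1-u)\operatorname{avg}_{t\in I_i}PV_{t,h+1}(x).$$

Apply Lemma 4.3 separately to the odd and the even indices. Since $z_i$ is fixed under the conditioning in (4),

$$\mathbb E\left[\frac{\operatorname{gm}_i\bar y_i}{\operatorname{gm}_iz_i}\right]\le\mathbb E\left[\operatorname{avg}_i\frac{\bar y_i}{z_i}\right]=\mathbb E\left[\operatorname{avg}_i\frac{y_i}{z_i}\right]\le1,$$

where $i$ ranges over $[m]$. The denominator on the left is $\bar Q_h(x)$. Using (2), and then $\operatorname{avg}\ge\operatorname{gm}$ inside each block, the numerator is at least

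$$u+(1-u)P(\operatorname{gm}_tV_{t,h+1})(x)\ge u+(1-u)P\bar V_{h+1}(x).$$

This proves the first claim.

For the second, let $G_h(x)=\mathbb E\operatorname{avg}_{t\in[M]}g(Q_{t,h}(x))$. Let $\bar G_h(s)=\sum_a\pi_h(a|s)G_h(s,a)$ and $\bar G_{H+1}=0$. Since $g$ is convex with $g(0)=0$ and $g(1)=2$, Jensen's inequality and (4) give

$$\mathbb E\operatorname{avg}_ig(y_i)\le2u+(1-u)P\bar G_{h+1}(x).$$

Lemma 4.3, applied to both parities and divided by $m=1/u$, then yields

$$G_h(x)\le(14+6\log M)\,u+(1-u)P\bar G_{h+1}(x).$$

This also holds when $m=1$, because then $G_h(x)=2$. Unrolling along $\pi$ and using $14+6\log M\le19J$ gives $\nu\bar G_1\le19J\operatorname{esc}(\pi,u)$. Finally, $z\le g(z)$ implies $\mathbb E[\nu\bar V_1]\le\nu\bar G_1$. ∎

### 4.2 Analysis for the Cover

**Theorem 4.5.** Cover$(\zeta)$ uses $\tilde O(\alpha H/\zeta)$ episodes. With probability at least $1-\delta$, it returns a $(C,\zeta)$-cover with $C=JN=\tilde O(\alpha/\zeta)$.

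*Proof.* The number of episodes is $K(4J+2)NL=\tilde O(\alpha H/\zeta)$.

*Good event.* Consider the idealized run. Each ratio in Lemma 4.4 has conditional mean at most one given the earlier iterations, so its product over $k$ has mean at most one. The same is true of $\nu\bar V^k_1/(19J\operatorname{esc}(\pi^k,u^k))$. By Markov's inequality, except with probability $(HX+1)e^{-L}$, we have for all $(h,x)$

$$\operatorname{gm}_k\big[u^k(x)+(1-u^k(x))P\bar V^k_{h+1}(x)\big]\le e^{L/K}\operatorname{gm}_k\bar Q^k_h(x),\tag{5}$$

$$\operatorname{gm}_k\nu\bar V_1^k\le e^{L/K}\cdot19J\max_k\operatorname{esc}(\pi^k,u^k).\tag{6}$$

We also require that all levels are correct and that no failure is declared. The total probability excluded is at most

$$\big(HX+1+KX(J+M)\big)e^{-L}\le6HXML\,e^{-L}\le\delta.$$

*The actor.* The policy update telescopes:

$$\prod_{k=1}^K\frac{\bar Q_h^k(s,a)}{\bar V_h^k(s)}=\frac{\pi_h^{K+1}(a|s)}{\pi_h^1(a|s)}\le X\le e^L.$$

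Let $W_h=\operatorname{gm}_k\bar V_h^k$. Combining this with (5) and $2L/K=1/H$, every $x=(s,a)$ satisfies

$$e^{1/H}W_h(s)\ge\operatorname{gm}_k\big[u^k(x)+(1-u^k(x))P\bar V^k_{h+1}(x)\big].\tag{7}$$

*Escape probability.* Let $\tilde u^k=\min\{u^k,u\}$. At any pair, fewer than $K/J$ indices have $\tilde u^k<u$, and each of them has $\tilde u^k\ge u/M$. Hence $\operatorname{gm}_k\tilde u^k\ge uM^{-1/J}=u/2$. Moreover, for every $b\in[0,1]$,

$$u^k+(1-u^k)b\ \ge\ \tilde u^k+(1-\tilde u^k)b\ \ge\ \tilde u^k+(1-u)b.$$

Substituting this into (7) and applying (2) gives

$$e^{1/H}W_h(s)\ge\frac{u(x)}2+(1-u(x))PW_{h+1}(x).$$

This holds for every action, so it can be unrolled along any policy $\pi$. The result is $\nu W_1\ge\operatorname{esc}(\pi,u)/(2e)$. By (2), $\nu W_1\le\operatorname{gm}_k\nu\bar V^k_1$. Now (6), $L/K\le1/2$ and Lemma 4.1 give

$$\operatorname{esc}(\pi,u)\le171J\max_k\operatorname{esc}(\pi^k,u^k)\le\frac{6000J^3\alpha}N\le\zeta.\tag{8}$$

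*Supply of samples.* Suppose $u(x)<1$. At least $K/J$ indices have $u^k(x)\le u(x)$. For each of them, the level $m=1/u^k(x)$ is at least two, and $\min\{1,u(x)c(x)\}\ge c_m(x)/m$. Since the levels are correct, the right side has mean at least $1/N$ under $\pi^k$. Averaging over $k$ gives the second cover property with $C=JN$. ∎

The logarithmic scale is what keeps $K$ small. The actor loses a factor $X^{1/K}$ at each step, so $K=\tilde O(H)$ iterations lose only a constant factor overall. An additive regret bound would have to be driven below $\zeta$, which would cost another factor $1/\zeta$.

The planner has the following guarantee, proved in Appendix A.1.

**Lemma 4.6.** Given a $(C,\zeta)$-cover, Plan uses $\tilde O(C(H+1/\kappa))$ episodes. With probability at least $1-\delta$, its output satisfies

$$v(\hat\pi)\ge(1-60\kappa)v^\star-25H\zeta.$$

With shared groups, this holds simultaneously for any $X$ fixed reward functions.

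*Proof of Theorem 3.1.* Give each of the at most three stages failure probability $\delta/3$. Since $v^\star\le H$, Lemma 4.6 with $\zeta=\varepsilon/(50H)$ and $\kappa=\varepsilon/(120H)$ returns an $\varepsilon$-optimal policy. As $\varepsilon\le1$, this call uses $\tilde O(CH/\varepsilon)$ episodes.

On the direct route, Theorem 4.5 costs $\tilde O(\alpha H^2/\varepsilon)$ episodes and gives $C=\tilde O(\alpha H/\varepsilon)$. The total is $\tilde O(\alpha H^2/\varepsilon^2)$.

On the domination route, the first cover costs $\tilde O(\alpha H^2/p_0)$ episodes and has $C=\tilde O(\alpha H/p_0)$. Planning for all of $\mathcal D$ therefore also costs $\tilde O(\alpha H^2/p_0)$. By Lemma 4.6, each $\pi_d$ visits $d$ at least $\frac34p_0-\frac14p_0=p_0/2$ times in expectation.

Because $\mathcal D$ is dominating, the mixture of these policies has $\mathbb E_\mu c(x)\ge p_0/(2\gamma)$ for every $x$. With $u\equiv\varepsilon/(50H^2)$ we have $uc(x)\le1$, so

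$$\mathbb E_\mu\min\{1,uc(x)\}\ge\frac{p_0\varepsilon}{100\gamma H^2},\qquad\qquad\operatorname{esc}(\pi,u)\le Hu=\frac\varepsilon{50H}.$$

Thus the last call receives a valid cover, and it uses $\tilde O(\gamma H^3/(p_0\varepsilon^2))$ episodes. ∎

### 4.3 Analysis for the Lower Bound

We use two families of instances. Both contain the slowly absorbing states of Azar et al. (2013). The second also places the dominating pair behind a combination lock (see Kakade, 2003).

*Proof of Theorem 3.2.* Suppose the learner uses at most $T$ episodes. Let $n=\lfloor(\alpha-1)/2\rfloor\ge8$. In all instances, simultaneous samples are independent and rewards are deterministic.

*Common part.* The initial state has $n$ *arm* actions. Arm $j$ leads to a state with a single pair $y_j$. This pair gives reward one, moves to an absorbing sink with probability $\theta_j$, and otherwise stays in place. It observes only itself. All other rewards are zero.

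In model $0$, every $\theta_j$ equals $1/H$. Model $i\in[n]$ differs only in having $\theta_i=1/H-18\varepsilon/H^2$, which is at least $1/(2H)$.

An arm has value $f(\theta)=\sum_{j=0}^{H-2}(1-\theta)^j$. For $\theta\le1/H$,

$$-f'(\theta)\ge\frac{(H-2)(H-1)}{2e}\ge\frac{H^2}6.$$

So in model $i$, arm $i$ beats every other initial action by at least $3\varepsilon$. Let $\hat\imath$ be the arm that the returned policy plays with probability above $1/2$, if there is one. Success in model $i$ implies $\hat\imath=i$.

The KL divergence of one sample of $y_i$ between models $0$ and $i$ is at most

$$\frac{(18\varepsilon/H^2)^2}{\theta_i(1-\theta_i)}\le\frac{700\varepsilon^2}{H^3}.$$

Suppose that each episode yields at most $B$ samples of $y_1,\dots,y_n$ in total, in expectation. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1n\sum_{i=1}^n\mathbb P_i(\hat\imath=i)\le\frac1n+\sqrt{\frac{350\,\varepsilon^2BT}{nH^3}}\le\frac14\qquad\text{if }\ T\le\frac{nH^3}{22400\,\varepsilon^2B}.\tag{9}$$

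*First family.* Split the arms into $\gamma'=\min\{\gamma,n\}$ groups of size at most $2n/\gamma'$. For each group, add a state with a single pair that observes the group's pairs $y_j$ and moves to the sink. Add an initial action that reaches this state with probability $p_0$ and otherwise goes to the sink. Join all pairs other than $y_1,\dots,y_n$ into a bidirected clique.

The independence number is at most $n+1$. The $\gamma'$ observing pairs form a dominating set with parameter $p_0$. Considering each possible initial action shows that we may take $B=\max\{H,2p_0n/\gamma\}$. By (9), succeeding with probability $1/2$ in every model requires

$$T=\Omega\left(\min\left\{\frac{\gamma H^3}{p_0\varepsilon^2},\ \frac{\alpha H^2}{\varepsilon^2}\right\}\right).\tag{10}$$

*Second family.* Start again from the common part. Let $\ell=\lfloor H/2\rfloor-1\ge24$ and $\rho=2p_0/H$. Add lock states $b_1,\dots,b_\ell$ with $n$ actions each. At each lock state, one secret action advances and the others lead to the sink. A new initial action reaches $b_1$ with probability $\rho$ and otherwise goes to the sink.

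After $b_\ell$ comes an absorbing state whose single pair $d$ observes every pair. A lock pair at $b_j$ observes itself and all pairs at $b_1,\dots,b_{j-1}$. All pairs other than the lock pairs and $y_1,\dots,y_n$ form a bidirected clique.

An independent set contains lock pairs of at most one state, so the independence number is at most $2n+1\le\alpha$. A policy that knows the secret actions visits $d$ at least $\rho(H-\ell-1)\ge p_0$ times in expectation. So $\{d\}$ is a dominating set with parameter $p_0$.

Draw the secret actions uniformly and independently. Until $b_j$ is passed, its pairs are observed only by playing them. We may therefore equivalently draw independent uniform $F_j\in\{0,\dots,n-1\}$, and declare the first $F_j$ distinct actions tried at $b_j$ wrong and the next one right. Each wrong action leads to the sink, so reaching $d$ takes at least $\sum_jF_j$ entries into the lock.

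By Hoeffding's inequality, $\sum_jF_j\le\ell(n-1)/4$ has probability at most $e^{-\ell/8}\le0.05$. The expected number of entries is at most $\rho T$. If $T\le\ell(n-1)/(40\rho)$, Markov's inequality shows that there are more than $\ell(n-1)/4$ entries with probability at most $0.1$. Thus, in every model $i$, the state of $d$ is reached with probability at most $0.15$.

Modify the learner to halt without an answer when it reaches that state. For each fixed choice of secret actions, (9) applies to the modified learner with $B=H$. If both bounds on $T$ hold, the original learner's average success probability is therefore at most $0.25+0.15<1/2$. Hence succeeding on every instance requires

$$T=\Omega\left(\min\left\{\frac{\alpha H^2}{p_0},\ \frac{\alpha H^2}{\varepsilon^2}\right\}\right).\tag{11}$$

The larger of the two minima in (10) and (11) is at least half of the minimum in the theorem. ∎

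## A Omitted Details in Sections 3 and 4

### A.1 Proof of Lemma 4.6

The episode count follows from the group sizes. Until the last paragraph of the proof, $P,r,v,v^\star$ and $\mathbb E_\pi$ refer to the killed MDP, and all functions vanish at its terminal state. In this MDP, values lie in $[0,1]$ and

$$\mathbb E_\pi\sum_hu(x_h)=\operatorname{esc}(\pi,u)\le\zeta.$$

Write $\operatorname{gap}(\pi)=v^\star-v(\pi)$.

**Concentration.** Consider a group of size $b\ge L'$ and a pair with $u(x)<1$. The sum of $\min\{1,u(x)c(x)\}$ over the group's episodes has mean at least $8b$. By Chernoff's bound it is at least $4b$, except with probability $e^{-b}$. In that case there are enough samples of $x$.

Whether a step observes $x$ is decided before its feedback is drawn. So the successive samples of $x$, padded with independent draws if necessary, are i.i.d. given the earlier groups.

Let $f$ be a function of one sample that is fixed by the earlier groups, has variance $\sigma^2$, and takes values in an interval of length two. By Bernstein's inequality, with probability at least $1-2e^{-L'}$, its average over $n$ samples has error at most

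$$\sqrt{\frac{2\sigma^2L'}n}+\frac{4L'}{3n}\le\lambda\sigma^2+\frac{2L'}{\lambda n}\qquad\text{for all }\lambda\in(0,1].$$

For a group of size $2L'/\lambda$, this is at most $\lambda\sigma^2+u(x)$. Apply it with $\lambda=\kappa$ and $\lambda=1/48$, and take a union bound over rounds, steps, pairs and reward functions.

Let $\xi'_h=Q'_h-r-PV'_{h+1}$. Clipping cannot increase $|\xi'_h|$, because $r+PV'_{h+1}$ lies in the clipping interval. So with probability at least $1-\delta$, every round satisfies

$$|\xi'_h(x)|\le\kappa\operatorname{Var}_x(R+V_{h+1})+\tfrac1{48}\operatorname{Var}_x(V'_{h+1}-V_{h+1})+2u(x),\tag{12}$$

where $\operatorname{Var}_x$ is the variance over one sample of $x$.

**An invariant.** For a table $Q$, let $\xi_h=Q_h-r-PV_{h+1}$, and define its error by

$$\beta=\max_\pi\Big\{\mathbb E_\pi\sum_h|\xi_h(x_h)|-\tfrac12\operatorname{gap}(\pi)\Big\}\ge0.$$

The initial table has $\xi_h=-r$, so its error is at most $v^\star$.

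Let $d_h=V_h(s_h)-r(x_h)-PV_{h+1}(x_h)$. Then $d_h\ge\xi_h(x_h)$, with equality under the greedy policy $\hat\pi$. Telescoping gives $\mathbb E_\pi\sum_hd_h=\nu V_1-v(\pi)$. Applying this to an optimal policy and to $\hat\pi$ yields

$$v^\star-\beta\ \le\ \nu V_1\ \le\ v^\star-\tfrac12\operatorname{gap}(\hat\pi)+\beta.$$

Hence $\operatorname{gap}(\hat\pi)\le4\beta$ and $\nu V_1\le v^\star+\beta$. Since $|d_h|\le d_h+2|\xi_h(x_h)|$, every policy satisfies

$$\mathbb E_\pi\sum_h|d_h|\le3\beta+2\operatorname{gap}(\pi).\tag{13}$$

**Contraction.** For any functions with $|f_h|\le1$ and $f_{H+1}=0$, shifting the index gives

$$\mathbb E_\pi\sum_h\operatorname{Var}_{x_h}(f_{h+1})\le\mathbb E_\pi\sum_h\big[f_h(s_h)^2-(Pf_{h+1}(x_h))^2\big]\le2\,\mathbb E_\pi\sum_h|f_h(s_h)-Pf_{h+1}(x_h)|.$$

Let $\beta$ and $\beta'$ be the errors of $Q$ and $Q'$. Apply the last display to $V$ and to $V'-V$. Use (13) for both tables, and use $\operatorname{Var}_x(R+V)\le2r(x)+2\operatorname{Var}_x(V)$. This gives

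$$\mathbb E_\pi\sum_h\operatorname{Var}_{x_h}(R+V_{h+1})\le6v^\star+12\beta+8\operatorname{gap}(\pi),$$

$$\mathbb E_\pi\sum_h\operatorname{Var}_{x_h}(V'_{h+1}-V_{h+1})\le6\beta+6\beta'+8\operatorname{gap}(\pi).$$

Substituting into (12) and using $\kappa\le1/48$,

$$\mathbb E_\pi\sum_h|\xi_h'(x_h)|\le6\kappa v^\star+\tfrac38\beta+\tfrac18\beta'+\tfrac13\operatorname{gap}(\pi)+2\zeta.$$

Subtract $\frac12\operatorname{gap}(\pi)$, maximize over $\pi$, and rearrange to get

$$\beta'\le\tfrac12\beta+7\kappa v^\star+3\zeta.$$

After $\lceil\log_2(1/\kappa)\rceil$ rounds the error is at most $15\kappa v^\star+6\zeta$. So the output has gap at most $60\kappa v^\star+24\zeta$ in the killed MDP.

Killing lowers the normalized value of any policy by an amount between $0$ and $\zeta$. Returning to the original MDP and multiplying by $H$ proves the lemma. ∎

### A.2 Removing the Knowledge of $\alpha$ and $p_0$

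In each search below, attempt $i$ is given failure probability proportional to $1/i^2$. This changes only logarithmic factors.

**Unknown $\alpha$.** Run Cover with $N=2,4,8,\dots$. Each $\operatorname{esc}(\pi^k,u^k)$ is the mean of an observable variable in $[0,1]$. Estimate each of them from new episodes as in (3), with $\theta=\zeta/(684J)$, and accept when all $K$ estimates are below $2\theta$. These tests cost $\tilde O(H/\zeta)$ episodes per attempt.

On acceptance, all $K$ means are below $4\theta$. The first inequality of (8) holds for every $N$, so it certifies the cover. By Lemma 4.1, acceptance occurs once $34J^2\alpha/N\le\theta$, which happens at some $N=\tilde O(\alpha/\zeta)$. Thus Theorem 4.5 is unchanged.

**Unknown $p_0$.** Run the first two stages of the domination route with guesses $p=H,H/2,\dots$. For each $\pi_d$, estimate its number of visits to $d$ divided by $H$ as in (3), with $\theta=p/(8H)$. Accept when all $\gamma$ estimates are at least $2\theta$. These tests cost $\tilde O(\gamma H/p)$ episodes.

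Any guess $p\le p_0$ is accepted, so the search stops at some $p\ge p_0/2$. On acceptance, each $\pi_d$ visits $d$ at least $p/8$ times in expectation. The last call to Plan is therefore valid with $C=400\gamma H^2/(p\varepsilon)$.

Finally, run the two routes on alternate episodes and return the first answer. This attains the bound of Theorem 3.1 without knowledge of $\alpha$ or $p_0$.
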